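\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf I}
\newcommand{\p}{\partial}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Pf}{Pf}

\title{\bfseries\Large Isotropic Brownian motions over real fields:\\ an exact Pfaffian law for each finite-time Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ipsen and Schomerus solved isotropic Brownian motion over complex fields, by a method that does not apply over real fields. We show that in the real case, in every dimension and at every time, the generating function for the number of finite-time Lyapunov exponents above a given level is an explicit Pfaffian built from single and double contour integrals. This gives the distribution of each individual exponent (though not their joint distribution), the mean density, and the probability of stability. The same formula covers the singular values of products of real Ginibre matrices, and it has a quaternion counterpart. In the critical double scaling limit, where time is proportional to dimension in May's normalisation, we obtain explicit Fredholm Pfaffians for the individual exponents of the real motion, both at the edge and in the bulk.
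\end{abstract}

\section{Introduction}

Diffusions on matrices have been a basic tool of random matrix theory since Dyson~\cite{Dyson} used them to generate the classical ensembles. In his additive model, started from the zero matrix, all three symmetry classes are solvable: the eigenvalue statistics are determinants in the complex class and Pfaffians in the other two. Multiplicative noise, which arises in turbulent advection~\cite{FGV} and in disordered wires~\cite{MBF}, appears to break this pattern. The complex class still reduces to free fermions, while the real class is an interacting Calogero--Sutherland system. We show that a Pfaffian structure nevertheless governs the distribution of every single exponent of the real model.

We first recall the setting. In the spirit of May~\cite{May}, one linearises a large dynamical system along a trajectory and replaces the couplings by isotropic white noise. Perturbations are then transported by an $N\times N$ matrix solving the Stratonovich equation
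\[
d\Pi(t)=-\mu\,\Pi(t)\,dt+\sigma\,dB(t)\circ\Pi(t),\qquad \Pi(0)=\one .
\]
Over real fields $\E[dB_{ij}dB_{kl}]=(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})dt$, where $-1<\tau<1$ and $\sigma>0$. Write the eigenvalues of the strain matrix $S(t)=\Pi^\dagger(t)\Pi(t)$ as $e^{2\lambda_1}\geq\dots\geq e^{2\lambda_N}$. The $\lambda_k$ are the finite-time Lyapunov exponents, and all perturbations have shrunk at time $t$ precisely when $\lambda_1<0$. The limits of $\lambda_k/t$ were found by Le Jan~\cite{LeJan} and Newman~\cite{Newman}.

Ipsen and Schomerus~\cite{IS} showed that the joint density of the exponents obeys
\begin{equation}\label{FP}
\frac{\p\rho}{\p t}=\sum_i\Big(\frac\kappa\beta\frac{\p^2\rho}{\p\lambda_i^2}+\mu\frac{\p\rho}{\p\lambda_i}\Big)
-\kappa\sum_{i\neq j}\frac{\p}{\p\lambda_i}\big(\coth(\lambda_i-\lambda_j)\rho\big),
\qquad \kappa=\frac{(1+\tau)\sigma^2}2,
\end{equation}
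with all exponents starting at zero. Here $\beta=1$ over real fields and $\beta=2$ over complex fields. For $\beta=4$ we take~\eqref{FP} as the definition of the quaternion model. Their main result is the solution for $\beta=2$ as a product of two determinants. They also asked for a description of the stability transition when $N$ and $t$ are both large.

Over complex fields this question has been answered. The critical regime is $\kappa t$ of order one, and it is described by determinantal processes which go back to Johansson~\cite{Johansson}. The same processes occur for products of $M\asymp N$ complex matrices, as shown by Akemann, Burda and Kieburg~\cite{ABK}, Liu, Wang and Wang~\cite{LWW}, and Ahn~\cite{Ahn23}; see~\cite{AM} for the limiting dynamics.

Over real fields, the solution of~\eqref{FP} can be written as an integral of spherical functions, or as an integral transform of the complex solution~\cite{Gangolli,FJ,Sawyer}; Caselle~\cite{Caselle} used spherical functions in the same way for wires. These representations contain of order $N^2$ integrations. For products of real matrices there are concentration estimates~\cite{HP}, tightness at the critical edge~\cite{Ahn22}, and Tracy--Widom fluctuations below the critical regime~\cite{GOE}. Huang and Hanin~\cite{HH} list the precise characterisation of the top exponent in the critical regime as unknown. We know of no earlier determinantal or Pfaffian formula for the distribution of an exponent of the real model in general dimension.

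Our main result, Theorem~\ref{thm:main}, is such a formula. If $\mathcal N(\lambda)$ is the number of exponents above $\lambda$, it expresses $\E\,y^{\mathcal N(\lambda)}$ as a Pfaffian of size $2\lceil N/2\rceil$, for all $N$ and all $t>0$. Since $\lambda_k\leq\lambda$ exactly when $\mathcal N(\lambda)<k$, this determines the law of each $\lambda_k$. The dimension enters the matrix elements only through a drift and one gamma function, which makes the critical limits accessible (Theorems~\ref{thm:edge} and~\ref{thm:bulk}).

Several ingredients come from earlier work. Factorising spherical transforms are central to the study of complex products by Kieburg and K\"osters~\cite{KK}. Plancherel theory was used by O'Connell~\cite{OC} to express the law of a polymer partition function as an $N$-fold contour integral. The Pfaffian identities are those of Schur~\cite{Schur} and de Bruijn~\cite{dB}. The additional step here is to divide the contours into two groups and to drop the trigonometric part of the Plancherel density between the groups. The resulting integrals are then identified from their supports and their sum.

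Section~\ref{sec:count} carries out this identification for $\beta=1,2,4$, given a sum rule. Section~\ref{sec:real} proves the sum rule over real fields and derives the Pfaffian. Section~\ref{sec:limits} treats the double scaling limits, and the last section returns to the stability problem. The appendix states the standard facts \textbf{(A1)}--\textbf{(A5)} on spherical functions that we use.

\section{Counting formula for finite-time Lyapunov exponents}\label{sec:count}

The aim of this section is to write the probability that exactly $q$ eigenvalues exceed a given level as an $N$-fold contour integral. Let $\beta\in\{1,2,4\}$ and $\theta=\beta/2$. For a positive definite matrix $S$ over the corresponding field, let $s_1\geq\dots\geq s_N$ be its eigenvalues and $n(S)$ the number of them that exceed $1$. Let $\Delta_j$ be the $j$th leading principal minor and $d_j=\Delta_j/\Delta_{j-1}$. The spherical functions are
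\begin{equation}\label{spherical}
\phi_w(S)=\int\prod_{j=1}^N d_j(USU^\dagger)^{w_j-\nu_j}\,dU,\qquad \nu_j=-\theta(j-1),\quad w\in\mathbb C^N,
\end{equation}
where $U$ is a Haar distributed rotation. They are symmetric in $w$, and $\phi_\nu=1$.

We say that a random matrix $S$ \emph{has symbol} $f$ if the following conditions hold. Almost surely $1$ is not an eigenvalue of $S$. The function $f$ is holomorphic in the half-plane $\Re w>-\theta(N-1)-\frac12$, decays faster than any power in closed vertical strips of it, and is non-zero at the $\nu_j$. Finally, when all $w_j$ lie in this half-plane,
\begin{equation}\label{symbol}
\Phi(w):=\E\,\phi_w(S)=\prod_{j=1}^N\frac{f(w_j)}{f(\nu_j)},
\end{equation}
with an absolutely convergent expectation.

Replacing $S$ by $e^{-x}S$ multiplies $f(w)$ by $e^{-xw}$. By \textbf{(A5)}, the matrix $S=e^{-2\lambda}S(t)$, for which $n(S)=\mathcal N(\lambda)$, has symbol
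\begin{equation}\label{fBM}
f(w)=\exp\Big[\frac{4\kappa t}\beta\,w^2+2\big((\kappa(N-1)-\mu)t-\lambda\big)w\Big].
\end{equation}
For a real $N\times N$ matrix $X$ with independent standard Gaussian entries, the $d_j(X^TX)$ are independent $\chi^2_{N-j+1}$ variables. Let $\Pi$ be a product of $M$ independent copies of $X$. By the product formula in \textbf{(A1)}, $e^{-x}\Pi^T\Pi$ has symbol
\begin{equation}\label{fGin}
f(w)=e^{-xw}\big(2^w\,\Gamma(w+N/2)\big)^M .
\end{equation}

Put $m(u)=u$, $u^2$, $u^2(u^2-1)$ for $\beta=1,2,4$, respectively. For any number of variables, set
\[
P(w)=\prod_{i<j}m(w_i-w_j),\qquad
T(w)=\prod_{i<j}\tan\pi(w_i-w_j)\quad(\beta=1),\qquad T(w)=1\quad(\beta=2,4).
\]
Up to a constant, $PT$ is the Plancherel density. We also need
\[
b(w)=\frac{\Gamma(w)}{\Gamma(w+\theta(N-1)+1)},\qquad w^*=-w-\theta(N-1),
\]
and the lines $\mathcal R=\{\Re w=\frac14\}$ and $\mathcal L=\{\Re w^*=\frac14\}$. \emph{All contours run upwards, and each $dw$ includes the factor $1/2\pi i$.} For $0\leq q\leq N$ define
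\begin{equation}\label{Iq}
I_q[\Phi]=\int_{\mathcal R^q\times\mathcal L^{N-q}}\Phi(w)P(w)\,T(w_1,\dots,w_q)\,T(w_{q+1},\dots,w_N)
\prod_{j\leq q}b(w_j)\prod_{j>q}b(w_j^*)\,d^Nw .
\end{equation}
We first study these integrals for $\Phi=\hat p$, where $\hat p(w)=\int p\,\phi_w\,d^*S$ and $d^*S$ is the invariant measure on positive matrices. Here $p$ is a \emph{test function}, meaning that it is smooth, compactly supported and rotation invariant.

The first observation concerns supports:
\begin{equation}\label{support}
I_q[\hat p]=0\quad\text{if $p$ is supported in $\{s_q<1\}$, or if $p$ is supported in $\{s_{q+1}>1\}$}.
\end{equation}
The first case is absent for $q=0$ and the second for $q=N$. To prove the first, fix $w_{q+1},\dots,w_N$. Since $p$ is invariant, $\hat p(w)=\int p\prod_jd_j^{w_j-\nu_j}d^*S$. The quantities $d_1,\dots,d_q$ depend only on the upper left $q\times q$ corner $S'$, while $d_{q+1},\dots,d_N$ are unchanged by rotations of the first $q$ coordinates. Integrating out the entries outside the corner therefore gives
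\[
\hat p(w)=\hat p_1(w_1,\dots,w_q),
\]
where $p_1$ is a test function on $q\times q$ matrices. By Cauchy interlacing the smallest eigenvalue of $S'$ is at most $s_q$. Hence the support of $p_1$ is disjoint from $\{S'\geq\one\}$.

The factor $\prod_{i\leq q<j}m(w_i-w_j)$ is a symmetric polynomial in $w_1,\dots,w_q$. By \textbf{(A2)}, its product with $\hat p_1$ is the transform of a test function $p_2$ whose support is no larger. By the beta integral \textbf{(A4)} in dimension $q$, the product $\prod_{j\leq q}b(w_j)$ is a constant times the transform of $\det(\one-S')^{\theta(N-q)}1_{S'<\one}$. Parseval's formula \textbf{(A3)} now shows that the integral over $\mathcal R^q$ is proportional to
\[
\int_{S'>\one}p_2(S')\det(\one-S'^{-1})^{\theta(N-q)}\,d^*S'=0 .
\]
For the second case put $\check p(S)=p(S^{-1})$, which is supported in $\{s_{N-q}<1\}$. By \textbf{(A1)}, the substitution $w\mapsto w^*$ gives $I_q[\hat p]=\pm I_{N-q}[\hat{\check p}]$, and this vanishes by the first case.

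The second observation rules out contributions concentrated on the boundaries of these regions. For test functions supported in a fixed compact set,
\begin{equation}\label{L2}
|I_q[\hat p]|\leq C\|p\|_{L^2(d^*S)} .
\end{equation}
To see this, pass to Cholesky coordinates and put $z_j=\log d_j$. Integrating out the other coordinates and differentiating, we get $P(w)\hat p(w)=\int u(z)e^{w\cdot z}d^Nz$, where $u$ is smooth and supported in a fixed compact subset of $\mathbb R^N$. Consider the norm
\[
\|u\|_*^2=\int_{\mathbb R^N}\Big|\int u(z)e^{i\eta\cdot z}d^Nz\Big|^2\prod_j(1+|\eta_j|)^{-\beta(N-1)}d^N\eta .
\]
On the contours in~\eqref{Iq} we have $|T|\leq1$, and each factor $b$ is $O((1+|\Im w_j|)^{-\theta(N-1)-1})$. The Cauchy--Schwarz inequality gives $|I_q[\hat p]|\leq C\|e^{a\cdot z}u\|_*$ with $a=\Re w$.

Multiplication by a fixed smooth function of compact support is bounded in $\|\cdot\|_*$, by Young's inequality and $1+|\eta_j+\eta_j'|\leq(1+|\eta_j|)(1+|\eta_j'|)$. At the cost of a constant we may thus replace every $a_j$ by $-\theta(N-1)/2$. For $w=a+i\eta$ with this $a$, comparison of the factors pair by pair gives
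\[
|P(w)|^2\prod_j(1+|\eta_j|)^{-\beta(N-1)}\leq C|P(w)T(w)| .
\]
For $\beta=1$ this uses $x^2\leq C(1+|x|)\,x\tanh\pi x$. Plancherel's theorem \textbf{(A3)} now yields~\eqref{L2}.

By~\eqref{L2} there are locally square integrable invariant functions $\iota_q$ with $I_q[\hat p]=\int p\,\iota_q\,d^*S$. By~\eqref{support}, $\iota_q$ vanishes almost everywhere outside $\{n(S)=q\}$. Suppose that some constants $c_q$ satisfy the \emph{sum rule}
\begin{equation}\label{sumrule}
\sum_{q=0}^Nc_qI_q[\hat p]=\hat p(\nu)\qquad\text{for every test function }p.
\end{equation}
Since $\hat p(\nu)=\int p\,d^*S$, this says that $\sum_qc_q\iota_q=1$ almost everywhere. The sets $\{n(S)=q\}$ are disjoint, so $c_q\iota_q$ must be the indicator function of $\{n(S)=q\}$.

It remains to pass from test functions to a random matrix $S$ with a symbol. Let $Y_\epsilon$ have a smooth invariant density supported within distance $\epsilon$ of $\one$. Put $S_\epsilon=US^{1/2}Y_\epsilon S^{1/2}U^\dagger$, where $S$, $Y_\epsilon$ and the Haar rotation $U$ are independent. Given $S$, the density of $S_\epsilon$ is a test function, with transform $\phi_w(S)\,\E\phi_w(Y_\epsilon)$ by \textbf{(A1)}. Since $|\phi_w|\leq\phi_{\Re w}$, Fubini's theorem gives
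\[
\Prob(n(S_\epsilon)=q)=c_qI_q\big[\Phi(w)\,\E\phi_w(Y_\epsilon)\big].
\]
As $\epsilon\to0$, the last factor tends to $1$ and remains bounded on the contours. The left side converges because $1$ is almost surely not an eigenvalue of $S$. We have proved the following.

\begin{proposition}
Let $\beta\in\{1,2,4\}$, and let the constants $c_q$ satisfy~\eqref{sumrule}. If $S$ has a symbol, then $\Prob(n(S)=q)=c_qI_q[\Phi]$ for $0\leq q\leq N$.
\end{proposition}

For $\beta=2,4$ the sum rule is immediate. In these cases $b(w^*)=\pm b(w)$ is rational, with simple poles at $0,-1,\dots,-\theta(N-1)$. Apply $\int_{\mathcal R}-\int_{\mathcal L}$ to each variable of $\Phi P\prod_jb(w_j)$. The zeros of $P$ remove every residue except those at permutations of $\nu$, so the result is a non-zero constant times $\Phi(\nu)$. Consequently $\E\,y^{n(S)}=Z(y)/Z(1)$, where $Z(y)$ is obtained by applying $y\int_{\mathcal R}-\int_{\mathcal L}$ instead. For $\beta=2$ this is a Hankel determinant. For $\beta=4$, the polynomial $P$ is the Vandermonde determinant of the $2N$ points $w_j\pm\frac12$, so de Bruijn's formula~\cite{dB} gives, up to a constant,
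\begin{equation}\label{quaternion}
Z(y)=\Pf\Big[\Big(y\!\int_{\mathcal R}-\int_{\mathcal L}\Big)
\big((w-\tfrac12)^i(w+\tfrac12)^j-(w+\tfrac12)^i(w-\tfrac12)^j\big)b(w)f(w)\,dw\Big]_{i,j=0}^{2N-1}.
\end{equation}

\section{Solving the counting problem over real fields}\label{sec:real}

From now on $\beta=1$. The poles of the tangents make the sum rule less obvious, but Schur's identity reduces it to a computation in two variables. We have $b(w)=\Gamma(w)/\Gamma(w+\frac{N+1}2)$, and the reflection formula for the gamma function gives
\begin{equation}\label{reflect}
b(w^*)=\pm b(w)\quad(N\text{ odd}),\qquad b(w^*)=\pm\tan(\pi w)\,b(w)\quad(N\text{ even}).
\end{equation}

Let $g,g'$ be holomorphic and rapidly decaying on the closed strip between $\mathcal L$ and $\mathcal R$. For $0\leq l\leq N$ let $\mathcal C_l$ be the line $\Re w=\frac14-\frac l2$, so that $\mathcal C_0=\mathcal R$ and $\mathcal C_N=\mathcal L$. Define two linear forms and one alternating form by
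\begin{gather*}
r^{(l)}(g)=\int_{\mathcal C_l}b(w)g(w)\,dw,\qquad h^{(l)}(g)=\int_{\mathcal C_l}\tan(\pi w)\,b(w)g(w)\,dw,\\
Q^{(l)}(g,g')=\int_{\mathcal C_l}\int_{\mathcal C_l}\tan\pi(w-w')\,b(w)g(w)\,b(w')g'(w')\,dw\,dw' .
\end{gather*}
For $0\leq j<N$, let $\epsilon_j(g)$ be the residue of $bg$ at $-j/2$ if $j$ is even, and $\pi^{-1}b(-j/2)g(-j/2)$ if $j$ is odd. In both cases $\epsilon_j(g)$ is a non-zero multiple of $g(-j/2)$. With the convention $(a\wedge a')(g,g')=a(g)a'(g')-a'(g)a(g')$, put
\[
\alpha_l=\sum_{j<l,\ j\text{ even}}\epsilon_j,\qquad
\gamma_l=\sum_{j<l,\ j\text{ odd}}\epsilon_j,\qquad
\Lambda_l=\sum_{\substack{i<j<l\\ i\text{ even},\ j\text{ odd}}}\epsilon_i\wedge\epsilon_j .
\]
Moving the contours from $\mathcal C_0$ to $\mathcal C_l$ gives
\begin{equation}\label{shift}
r^{(0)}=r^{(l)}+\alpha_l,\qquad h^{(0)}=h^{(l)}-\gamma_l,\qquad Q^{(0)}=Q^{(l)}+h^{(l)}\wedge\alpha_l+\Lambda_l .
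\end{equation}
The first two identities are the residue theorem: $\tan\pi w$ cancels the poles of $b$ and has residue $-1/\pi$ at the half-integers. For the third, move the two lines alternately in small steps, so that $|\Re(w-w')|<\frac12$ throughout and no pole of $\tan\pi(w-w')$ is met. When both lines pass the pole $-i/2$ of $b$, with $i$ even, the two residues add up to $h^{(i)}\wedge\epsilon_i$. Inserting $h^{(i)}=h^{(l)}-(\gamma_l-\gamma_i)$ and summing over even $i<l$ gives the claim.

Now introduce the forms
\begin{equation}\label{omega}
\omega_y=\Lambda_N+(y^2-1)Q^{(0)}+(y-1)\,r^{(0)}\wedge(h^{(0)}+\gamma_N),\qquad
\zeta_y=\alpha_N+(y-1)r^{(0)} .
\end{equation}
By~\eqref{shift} with $l=N$ they can also be written without point evaluations,
\begin{equation}\label{omega2}
\omega_y=y^2Q^{(0)}-Q^{(N)}+\zeta_y\wedge h^{(N)},\qquad \zeta_y=y\,r^{(0)}-r^{(N)} .
\end{equation}
With $L=\lfloor N/2\rfloor$, let $\Omega_y$ be the alternating $N$-form
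\[
\Omega_y=\frac{\omega_y^{\wedge L}}{L!}\quad(N\text{ even}),\qquad
\Omega_y=\zeta_y\wedge\frac{\omega_y^{\wedge L}}{L!}\quad(N\text{ odd}).
\]
It acts on antisymmetric functions of $w_1,\dots,w_N$ by applying the integrals and evaluations to successive variables, normalised so that $\Omega_y[\det g_i(w_j)]=\Omega_y(g_1,\dots,g_N)$. The identities~\eqref{shift} remain valid for this action, since the other variables are only parameters when the contours are moved. We apply $\Omega_y$ to $P\Phi$, where $\Phi$ is symmetric, holomorphic and rapidly decaying, and compare the two descriptions.

At $y=1$ we use~\eqref{omega}. The triangular structure of $\Lambda_N$ gives $\Omega_1=\epsilon_0\wedge\dots\wedge\epsilon_{N-1}$ for both parities. Therefore
\begin{equation}\label{atone}
\Omega_1[P\Phi]=c\,\Phi(\nu),\qquad c\neq0 .
\end{equation}
For general $y$ we use~\eqref{omega2}. If $N$ is odd, then $\zeta_y\wedge\zeta_y=0$ gives
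\[
\Omega_y=\frac1{L!}\,(y\,r^{(0)}-r^{(N)})\wedge(y^2Q^{(0)}-Q^{(N)})^{\wedge L}.
\]
If $N$ is even, write
\[
\omega_y=y^2Q^{(0)}+y\,r^{(0)}\wedge h^{(N)}+\widetilde Q,\qquad \widetilde Q=h^{(N)}\wedge r^{(N)}-Q^{(N)} .
\]
The identity $\tan a-\tan a'-\tan(a-a')=\tan a\tan a'\tan(a-a')$ shows that $\widetilde Q$ is $Q^{(N)}$ with the weight $b$ replaced by $\tan(\pi w)b$. The same replacement turns $r^{(N)}$ into $h^{(N)}$.

In both cases the coefficient of $y^q$ in $\Omega_y$ is a single wedge product. It has $q$ variables on $\mathcal R$ with weight $b(w)$ and, by~\eqref{reflect}, $N-q$ variables on $\mathcal L$ with weight $\pm b(w^*)$. After antisymmetrisation within each group, the kernel of the group is the Pfaffian of $\tan\pi(w_i-w_j)$, bordered by a row and column of ones if the group has odd size. Schur's identity~\cite{Schur} reads
\[
\Pf\Big[\frac{x_i-x_j}{x_i+x_j}\Big]=\prod_{i<j}\frac{x_i-x_j}{x_i+x_j},
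\]
and its bordered version follows by setting the last variable equal to zero. Taking $x_j=e^{2\pi iw_j}$, we see that the kernel of each group is a constant times $T$. Hence
\[
\Omega_y[P\Phi]=c\sum_{q=0}^Nc_q\,y^q\,I_q[\Phi]
\]
with constants $c_q$ independent of $\Phi$. Together with~\eqref{atone} this proves the sum rule. The Proposition then gives, for every $S$ with a symbol,
\begin{equation}\label{ratio}
\E\,y^{n(S)}=\Omega_y[P\Phi]\big/\Omega_1[P\Phi].
\end{equation}

We now use the product form~\eqref{symbol}. It makes $P\Phi$ proportional to $\det g_i(w_j)$, for any basis $g_0,\dots,g_{N-1}$ of the functions $f\times(\text{polynomial of degree}<N)$. We choose the Lagrange basis, $\epsilon_i(g_j)=\delta_{ij}$, for which the denominator in~\eqref{ratio} becomes $1$. Since
\[
b(w)\prod_{j=0}^{N-1}\Big(w+\frac j2\Big)=\frac{\Gamma(w+N/2)}{\Gamma(w+\frac12)}
=\frac{\cos\pi w}\pi\,\Gamma(w+N/2)\,\Gamma(\tfrac12-w),
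\]
the functions $\psi_j=bg_j$ are
\begin{equation}\label{psi}
\psi_j(w)=(-1)^{\lfloor j/2\rfloor}\,\frac{\cos\pi w}{w+j/2}\,\frac{W(w)}{W(-j/2)},\qquad
W(w)=f(w)\,\Gamma(w+N/2)\,\Gamma(\tfrac12-w).
\end{equation}
Indeed, at $w=-j/2$ this function has residue $1$ for even $j$ and value $\pi$ for odd $j$.

For even $N$, formula~\eqref{ratio} becomes $\Pf[\omega_y(g_i,g_j)]$. For odd $N$, adjoin a formal basis vector $g_N$ with dual form $\epsilon_N$, and set $\psi_N=0$. Then~\eqref{ratio} is the Pfaffian of $\omega_y+\zeta_y\wedge\epsilon_N$. This is again the form $\omega_y$ of~\eqref{omega}, with $N$ included among the odd indices in $\Lambda_N$ and $\gamma_N$.

Finally, replace $g_j$ by $g_j-g_{j-2}$ for every odd $j\geq3$. This change of basis has determinant $1$. It turns $\gamma_N$ into the coordinate vector $\delta_1$, and $\Lambda_N$ into the standard matrix $J$, whose only non-zero entries are $J_{2i,2i+1}=-J_{2i+1,2i}=1$. Accordingly we put
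\begin{gather}
\chi_j=\psi_j-\psi_{j-2}\quad(j\geq3\text{ odd}),\qquad \chi_j=\psi_j\quad(\text{all other }j\geq0),\label{chi}\\
r_j=\int_{\mathcal R}\chi_j(w)\,dw,\qquad h_j=\int_{\mathcal R}\tan(\pi w)\chi_j(w)\,dw,\notag\\
Q_{ij}=\int_{\mathcal R}\int_{\mathcal R}\tan\pi(w-w')\,\chi_i(w)\chi_j(w')\,dw\,dw',\label{entries}
\end{gather}
and write $(a\wedge a')_{ij}=a_ia'_j-a'_ia_j$ for vectors. We have arrived at the main result.

\begin{theorem}\label{thm:main}
Let $N\geq1$, and let $S$ be a real positive definite random matrix with symbol $f$. With the notation~\eqref{psi}--\eqref{entries} and $\psi_N=0$, for every $y\in\mathbb C$,
\begin{equation}\label{main}
\E\,y^{n(S)}=\Pf\Big[J+(y^2-1)\,Q+(y-1)\,r\wedge(h+\delta_1)\Big]_{i,j=0}^{2\lceil N/2\rceil-1}.
\end{equation}
In particular, for isotropic Brownian motion over real fields at any time $t>0$, take $f$ from~\eqref{fBM} with $\beta=1$. Then $\Prob(\lambda_k\leq\lambda)$ is the sum of the coefficients of $y^0,\dots,y^{k-1}$ in~\eqref{main}, for each $1\leq k\leq N$. With $f$ from~\eqref{fGin}, the same sum is the probability that the $k$th largest squared singular value of a product of $M$ independent real $N\times N$ Ginibre matrices is at most $e^x$.
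\end{theorem}

For $N=1$ the right side is $1+(y-1)\int_{\mathcal R}f(w)\,dw/(wf(0))$, and the theorem reduces to Mellin inversion. For general $N$, differentiation at $y=1$ gives the integrated mean density of the exponents,
\[
\E\,\mathcal N(\lambda)=r_0+\sum_{i=0}^{\lceil N/2\rceil-1}\big(2Q_{2i,2i+1}+r_{2i}h_{2i+1}-h_{2i}r_{2i+1}\big).
\]
The exponents with even index have a simpler description. A Pfaffian is affine in the coefficient of a rank-two term, and a polynomial has only one decomposition of the form $G_0(y^2)+(y-1)G_1(y^2)$. Comparing $G_0$ on the two sides of~\eqref{main} gives
\[
\E\,z^{\lfloor n(S)/2\rfloor}=\Pf\big[J+(z-1)Q\big].
\]
The combination of a main term with a correction of finite rank resembles the formula of Tracy and Widom for the Gaussian orthogonal ensemble~\cite{TW}. Their derivation starts from a joint density in product form, which is not available here.

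\section{Double scaling limits over real fields}\label{sec:limits}

We now let $N\to\infty$ with $8\kappa t\to v\in(0,\infty)$. The limits will be infinite Pfaffians,
\begin{equation}\label{fred}
\Pf(J+K)=\sum_A\Pf[K_{ij}]_{i,j\in A},
\end{equation}
where $A$ runs over the finite unions of pairs $\{2i,2i+1\}$. For finite matrices this is an identity. If $|K_{ij}|\leq a_ia_j$ with $\sum_ja_j<\infty$, then by Hadamard's inequality the terms with $l$ pairs contribute at most $(2l)^{l/2}(\sum_ia_{2i}a_{2i+1})^l/l!$. Thus~\eqref{fred} converges, and entrywise limits may be taken under a common bound of this kind. The tangents in~\eqref{entries} have modulus at most $1$. It is therefore enough that the $\psi_j$ converge in $L^1(\mathcal R)$, with norms dominated by a summable sequence.

We need three properties of $D_a(w)=\Gamma(a+w)/(\Gamma(a)a^w)$ for $a\geq1$:
\begin{equation}\label{gamma}
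\lim_{a\to\infty}D_a(w)=1,\qquad |D_a(w)|\leq C\quad(\Re w=\pm\tfrac14),\qquad D_a(x)\geq e^{-|x|}\quad(x>-a).
\end{equation}
The last follows from the convexity of $\log\Gamma$ and from $0<\log a-\Psi(a)<1/a$, where $\Psi=\Gamma'/\Gamma$.

Consider first the edge, and put $2\lambda=2(\kappa(N-1)-\mu)t+\log(N/2)+\xi$. Up to a constant factor,
\[
W(w)=f_0(w)\,e^{-\xi w}D_{N/2}(w)\,\Gamma(\tfrac12-w),\qquad f_0(w)=e^{4\kappa tw^2}.
\]
For Ginibre products with $2M/N\to v$, put $x=M(\log2+\Psi(N/2))+\log(N/2)+\xi$. Then $W$ has the same form, with
\[
f_0(w)=\Big(\frac{\Gamma(w+N/2)}{\Gamma(N/2)}\,e^{-w\Psi(N/2)}\Big)^M.
\]
In both cases $f_0(w)\to e^{vw^2/2}$, and for large $N$
\begin{equation}\label{f0}
f_0(-a)\geq e^{va^2/4}\quad(0\leq a<N/2),\qquad |f_0(w)|\leq Ce^{-4|\Im w|}\quad(w\in\mathcal R).
\end{equation}
This is clear for the Brownian motion. For the products, the limit and the first bound follow from Taylor's formula, since $M\Psi'(N/2)\to v$ and $\Psi'$ is decreasing. For the second bound, use $|\Gamma(a+i\eta)/\Gamma(a)|^{-2}=\prod_{l\geq0}(1+\eta^2/(a+l)^2)$ and keep the factors with $l<\max(N,|\eta|)$. This gives $|f_0(\frac14+i\eta)|\leq C\exp(-c\min(\eta^2,N|\eta|))$.

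By~\eqref{gamma} and~\eqref{f0}, on $\mathcal R$ we have
\begin{equation}\label{dom}
|\psi_j(w)|\leq C\,e^{-(4-\pi)|\Im w|}\,e^{-vj^2/16+C|j|},
\end{equation}
uniformly for large $N$ and bounded $\xi$. Hence~\eqref{main} converges, locally uniformly in $\xi$ and $y$, to
\begin{equation}\label{edge}
\begin{gathered}
G_v(\xi;y)=\Pf\Big[J+(y^2-1)Q+(y-1)\,r\wedge(h+\delta_1)\Big]_{i,j\geq0},\\
\text{with}\quad W(w)=e^{vw^2/2-\xi w}\,\Gamma(\tfrac12-w).
\end{gathered}
\end{equation}

We must still check that no probability escapes to infinity. Let $S$ be the rescaled matrix at $\xi=0$, and let $e_k$ be the $k$th elementary symmetric function of its eigenvalues. Then $e_k=\binom Nk\int\Delta_k(USU^T)\,dU$, and~\eqref{symbol} gives
\[
\E\int\Delta_k(USU^T)^a\,dU=(N/2)^{-ka}\prod_{j=0}^{k-1}\frac{f_0(a-j/2)}{f_0(-j/2)},\qquad a>-\tfrac12 .
\]
For $a=1$ the product telescopes, and~\eqref{f0} yields $\E e_k\leq Ce^{-ck^2}$ uniformly in $k$ and large $N$. Since $s_k^k\leq e_k$, the sum $\Sigma=\sum_ks_k^{1/2}$ has bounded expectation. For $a=-\frac14$ and fixed $k$, Jensen's inequality shows that $\E e_k^{-1/4}$ is bounded. Every monomial in $e_k$ contains a factor $s_j$ with $j\geq k$, so $e_k\leq s_k^{1/2}\Sigma^{2k-1}$. Thus $s_k$ and $1/s_k$ are both tight, and we obtain the following.

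\begin{theorem}\label{thm:edge}
Fix $k\geq1$ and $v\in(0,\infty)$. Let $F_{k,v}(\xi)$ be the sum of the coefficients of $y^0,\dots,y^{k-1}$ in~\eqref{edge}. Then $F_{k,v}$ is a continuous distribution function. For isotropic Brownian motion over real fields, as $N\to\infty$ with $8\kappa t\to v$,
\[
\Prob\Big(2\lambda_k-2(\kappa(N-1)-\mu)t-\log\frac N2\leq\xi\Big)\longrightarrow F_{k,v}(\xi).
\]
If $s_k$ is the $k$th largest squared singular value of a product of $M$ independent real $N\times N$ Ginibre matrices and $2M/N\to v$, then $\log s_k-M(\log2+\Psi(N/2))-\log(N/2)$ has the same limit law.
\end{theorem}

The law $F_{1,v}$ becomes Gaussian as $v\to\infty$. To see this, set $\xi=u\sqrt v$ and move the contours to $\Re w=v^{-1/2}$, which crosses no pole. The $L^1$ norm of $\psi_0$ then stays bounded, while for $j\geq1$ that of $\psi_j$ is $O(e^{-vj^2/8+|u|\sqrt v\,j/2})$. The substitution $w=z/\sqrt v$ gives $r_0\to\int_{\Re z=1}e^{z^2/2-uz}\,dz/z$, which is the standard Gaussian tail at $u$. Hence $F_{1,v}(u\sqrt v)=1-r_0+o(1)$ tends to the standard Gaussian distribution function.

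For the bulk we place the contour among the points $-j/2$. Let $0<2k<N$ and $y\neq0$. Write $\Lambda_N=\Lambda_{2k}+\alpha_{2k}\wedge\gamma'+\Lambda'$, where $\gamma'$ and $\Lambda'$ are the parts of $\gamma_N$ and $\Lambda_N$ with all indices at least $2k$. For odd $N$ these include the formal index $N$, as before. Inserting~\eqref{shift} with $l=2k$ in~\eqref{omega} gives
\begin{align*}
\omega_y={}&y^2\Lambda_{2k}+\Lambda'+y\,\alpha_{2k}\wedge\gamma'+(y^2-1)Q^{(2k)}\\
&+(y-1)\Big(r^{(2k)}\wedge(h^{(2k)}+\gamma')+y\,h^{(2k)}\wedge\alpha_{2k}\Big).
\end{align*}
Divide $g_0,\dots,g_{2k-1}$ by $y$, which divides the Pfaffian by $y^{2k}$. Lower all indices by $2k$, and translate the contour back to $\mathcal R$. The expression for $\psi_j$ in~\eqref{psi} keeps its form, with $W(w-k)$ in place of $W(w)$. Now take differences as in~\eqref{chi} for $j\geq0$, and set
\begin{equation}\label{chineg}
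\chi_j=(\psi_j-\psi_{j+2})/y\quad(j\leq-4\text{ even}),\qquad \chi_j=\psi_j/y\quad(\text{all other }j<0).
\end{equation}
In this basis $y^2\Lambda_{2k}+\Lambda'=J$, $y\alpha_{2k}=\delta_{-2}$ and $\gamma'=\delta_1$. With the entries~\eqref{entries}, we conclude that $\E\,y^{n(S)-2k}$ equals
\begin{equation}\label{bulk}
\Pf\Big[J+\delta_{-2}\wedge\delta_1+(y^2-1)Q+(y-1)\big(r\wedge(h+\delta_1)+h\wedge\delta_{-2}\big)\Big],
\end{equation}
where the indices satisfy $-2k\leq i,j<2\lceil N/2\rceil-2k$. For the Brownian motion choose the level
\begin{equation}\label{level}
2\lambda=2(\kappa(N-1-4k)-\mu)t+\log\frac{N-2k}{2k+1}+\xi .
\end{equation}
Then $W(w-k)$ is proportional to $e^{4\kappa tw^2-\xi w}D_{N/2-k}(w)D_{k+1/2}(-w)$. By~\eqref{gamma}, the bound~\eqref{dom} holds for all indices that occur, and we may pass to the limit.

\begin{theorem}\label{thm:bulk}
Let $H_v(\xi;y)$ be the Pfaffian~\eqref{bulk} with indices in $\mathbb Z$ and $W(w)=e^{vw^2/2-\xi w}$. Consider isotropic Brownian motion over real fields with $8\kappa t\to v\in(0,\infty)$, $k\to\infty$ and $N-2k\to\infty$. At the level~\eqref{level},
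\[
\E\,y^{\mathcal N(\lambda)-2k}\longrightarrow H_v(\xi;y),
\]
locally uniformly in $\xi\in\mathbb R$ and $y\neq0$. For each fixed $i\in\mathbb Z$, the probability $\Prob(\lambda_{2k+i}\leq\lambda)$ converges to the sum of the Laurent coefficients of $y^j$ with $j<i$. As a function of $\xi$, this limit is a distribution function.
\end{theorem}

The second assertion follows from L\'evy's continuity theorem, applied on $|y|=1$. For the third, note that replacing $k$ by $k+1$ lowers $2\lambda$ in~\eqref{level} by $v+o(1)$. Therefore $H_v(\xi-v;y)=y^2H_v(\xi;y)$, and the limiting probabilities tend to $0$ and $1$ as $\xi\to-\infty$ and $\xi\to+\infty$, respectively. The limit does not depend on the position in the bulk.

\section{Conclusions and open problems}

We have found the distribution of each finite-time Lyapunov exponent of isotropic Brownian motion over real fields, for all dimensions and times. In particular, the probability that all perturbations have shrunk at time $t$ is the Pfaffian~\eqref{main} at $\lambda=0$ and $y=0$.

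Theorem~\ref{thm:edge} resolves the phase boundary $\mu=(1+\tau)/2$ of~\cite{IS} on the critical time scale. Take $\sigma^2=1/N$ and $t=vN/(4(1+\tau))$, with $v>0$ fixed. Then
\[
\mu=\frac{1+\tau}2\Big(1-\frac1N\Big)+\frac{\log(N/2)+\xi}{2t}
\qquad\Longrightarrow\qquad \Prob(\lambda_1<0)\to F_{1,v}(\xi).
\]
The transition thus has width of order $1/N$, is displaced by an amount of order $(\log N)/N$, and has the explicit profile $G_v(\xi;0)$.

Our formula involves one level at a time. Unlike the complex solution, it does not give the joint law of the exponents, and we do not claim that they form a Pfaffian point process. It would be interesting to treat two or more levels. We have also not analysed~\eqref{edge} as $v\to0$, where the orthogonal Tracy--Widom law~\cite{TW} should emerge. Finally, one may ask whether the sum rule~\eqref{sumrule} has an analogue for every $\beta>0$.

\appendix
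\section{Spherical functions on positive matrices}

Here we state the standard results used above, in the normalisation~\eqref{spherical}. They hold for $\beta=1,2,4$ and in every dimension $N$. For \textbf{(A1)}--\textbf{(A4)} see Chapters VII and XIV of~\cite{FK}, where the spectral parameter is $w_j+\theta(N-1)/2$. The invariant measure is $d^*S=(\det S)^{-\theta(N-1)-1}dS$.

\begin{description}
\item[(A1)] The function $\phi_w(S)$ is entire and symmetric in $w$, and $\phi_w(S^{-1})=\phi_{w^*}(S)$. For invertible $X$,
\[
\int\phi_w(XUSU^\dagger X^\dagger)\,dU=\phi_w(XX^\dagger)\,\phi_w(S).
\]

\item[(A2)] Every symmetric polynomial in $w$ is the eigenvalue on $\phi_w$ of an invariant differential operator. Multiplying $\hat p$ by the polynomial amounts to applying the transposed operator to $p$.

\item[(A3)] On the lines $\Re w_j=-\theta(N-1)/2$, the map $p\mapsto\hat p$ is a constant multiple of an isometry from the invariant functions in $L^2(d^*S)$ into $L^2(|PT|\,|d^Nw|)$. Since $\phi_{w+(c,\dots,c)}=\det^c\phi_w$, it follows that
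\[
\int p(S)\,p'(S^{-1})\,d^*S=\text{const}\int_{\Re w_j=c}\hat p(w)\,\hat p'(w)\,P(w)T(w)\,d^Nw
\]
for invariant $p,p'$ which become square integrable on multiplication by $\det^{c+\theta(N-1)/2}$. For $c>0$ this includes all bounded invariant functions supported in $\{S\leq\one\}$.

\item[(A4)] For $\Re w_j>0$ and $a>\theta(N-1)$,
\[
\int_{0<S<\one}\phi_w(S)\det(\one-S)^{a-\theta(N-1)-1}\,d^*S=C_a\prod_{j=1}^N\frac{\Gamma(w_j)}{\Gamma(w_j+a)},\qquad C_a>0 .
\]

\item[(A5)] Apart from the uniform drift $\mu$, equation~\eqref{FP} is the radial heat equation on positive matrices. The heat kernel has Gaussian decay and a Gaussian spherical transform~\cite{Gangolli,Sawyer}. In our variables, for all $w\in\mathbb C^N$,
\[
\E\,\phi_w(S(t))=\exp\Big[t\sum_{j=1}^N(w_j-\nu_j)\Big(\frac{4\kappa}\beta\big(w_j+\theta(N-j)\big)-2\mu\Big)\Big].
\]
\end{description}

\end{document}
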